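\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Download time after node failures: storage systems with hot and cold files can be metastable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed storage systems that replicate hot files, store cold files with MDS codes, and serve each request from the least loaded nodes. Under uniform file placement, the cavity method is known to describe their steady state. We show that other placements can have two long-lived states. For every load bound, every failure probability in $(0,0.1)$ and every $K$, we construct a system in which one short outage multiplies the mean download time of cold files by at least $K$, for a time exponential in the number of nodes. The system has three racks of identical nodes, exponential service times, files of equal mean size and long codes. Its cavity equations have several solutions, and for suitably tuned request rates its stationary workloads are not asymptotically independent. The cause is the different size of hot and cold fragments. If service times are independent, do not depend on the file and have a nonincreasing hazard rate, and all rates are bounded, then no placement has such a lasting effect on truncated waiting times.
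\end{abstract}

\section{Introduction}
A distributed storage system (DSS) protects its data against node failures by redundancy. Popular (hot) files are usually replicated. Other (cold) files are cut into $k$ fragments and encoded into $d$, any $k$ of which recover the file. Redundancy also shortens downloads, since a request can use the $k$ least loaded of its $d$ nodes. This is the LL$(d,k)$ policy. A node in such a system serves two kinds of jobs: whole hot files, and cold fragments that are $k$ times smaller.

Exact download times for coded storage are hard to obtain, and much of the literature gives bounds \cite{Shah,Joshi,Aggarwal}. Hellemans, Yardi and Bodas \cite{HYB} obtained a large system formula with hot files, cold files and failed nodes. They place one file on every set of $d$ nodes and apply the cavity method of \cite{Bramson,HBV}. This is justified by the asymptotic independence theorem of Shneer and Stolyar \cite{Shneer}. In their analysis the download time is a function of the fraction of available nodes. They close by asking for a model in which failed nodes return to service.

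One would expect the download time to return to its old value soon after the nodes do. In this work we show that this can fail once the placement is not uniform. Service times are exponential in the first two results below, and the unit of time is the mean time to read a whole file from one node.
\begin{itemize}
\item Fix $\rho\in(0,1)$, $q\in(0.9,1)$ and $K>1$. We construct systems of $N$ identical nodes with load at most $\rho$. They use one repetition code and two MDS codes, which are long but do not depend on $N$. If each node fails with probability $1-q$, once and for two time units, then the mean download time of cold files is multiplied by at least $K$ for a time $e^{cN}$ (Theorem~\ref{thm:main}).
\item The cavity equations of these systems have two solutions whose mean cold download times differ by a factor of at least $K$. Along a suitable convergent sequence of request rates, steady state asymptotic independence fails (Theorem~\ref{thm:cavity}). Thus the theorem of \cite{Shneer} does not extend from one rack to three.
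\item Suppose instead that service times are independent, do not depend on the file and have a nonincreasing hazard rate, with all rates bounded. Then, on every placement, the total effect of an outage on the truncated waiting times of all later requests is at most proportional to the number of failed nodes plus their downtime (Theorem~\ref{thm:equal}).
\end{itemize}

Mean field limits for load balancing with locality constraints are known when service times do not depend on the job type \cite{Rutten,ZMW}. These works treat shortest queue routing and use monotonicity to obtain a single equilibrium. The loss of monotonicity with several job types is noted as an obstacle in \cite[Remark 3.9]{ZM}. Multiple equilibria are known for loss networks \cite{Gibbens,Martirosyan,Antunes}. Among these, \cite{Antunes} is closest in spirit, since its equilibria come from the competition between job classes. Multiple or unstable equilibria also occur when the speed of a job depends on how well it matches its server \cite{Cardinaels,Stolyar}. The metastable failures seen in practice are usually traced to extra work, such as retries \cite{Bronson}. In our system no request is lost, repeated or slowed down, and each brings the same mean work wherever it is served. To our knowledge, metastability has not been shown before for least loaded routing among identical servers.

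\subsubsection*{Organization}
Section~\ref{sec:model} gives the model, the construction and some tools. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:concl} discusses their limits.

\section{System Model and Preliminaries}\label{sec:model}
There are $N$ nodes, each with a FIFO queue. File $e$ is stored on a set $S_e$ of $d_e$ nodes with a $(d_e,k_e)$ MDS code. Hot files have $k_e=1$. Requests for $e$ form a Poisson process of rate $\lambda_e$. A request \emph{offers} one fragment to each node of $S_e$. The $k_e$ nodes with the smallest workloads $W_i$ \emph{accept} it, with ties broken uniformly at random. Equivalently, the request queues at all $d_e$ nodes and its remaining copies are canceled once $k_e$ have started.

Except in Theorem~\ref{thm:equal}, the fragment service time $X_e$ is exponential with mean $1/k_e$, so every file has mean size one. The fragments of one request may have identical service times, as in \cite{HYB}, or independent ones. The proofs cover both cases. The \emph{waiting time} $V$ of a request is the $k_e$-th smallest workload in $S_e$. Its \emph{download time} $R\ge V$ is the time until all accepted fragments are served. We write $V_c(t)$ and $R_c(t)$ for a cold request arriving at time $t$, whose file is drawn in proportion to $\lambda_e$.

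A node that fails for $\tau$ time units completes the work it has accepted and is then out of service for a time $\tau$. Later requests queue there as usual and are canceled if they start elsewhere. A failure therefore adds $\tau$ to the workload of the node.

The \emph{load} is at most $\rho$ if some static random choice of $k_e$ nodes for each file gives every node a load of at most $\rho$. The LL policy minimizes the sum of the chosen workloads, so
\begin{equation}\label{eq:drift}
\text{drift of }\textstyle\sum_i W_i^2\ \le\ -2(1-\rho)\sum_i W_i+2N .
\end{equation}
For $\rho<1$ the empty state is therefore positive recurrent, and the unique stationary law satisfies $\sum_i\E[W_i]\le N/(1-\rho)$. See \cite{Foss} for stability when $k_e=1$.

\subsubsection*{The cavity process method}
Let $\bar F_i(w)=\PP(W_i>w)$ in steady state. Work above level $w$ is removed at unit rate while $W_i>w$. Each accepted fragment that ends above $w$ adds $1/k_e$ to it on average. Hence, for $w\ge0$,
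\begin{equation}\label{eq:cavity}
\bar F_i(w)=\sum_{e:\,i\in S_e}\frac{\lambda_e}{k_e}\,
\PP(i\text{ accepts }e,\ W_i+X_e>w).
\end{equation}
This identity is exact under the true joint law of the workloads. The \emph{cavity equations} are \eqref{eq:cavity} with the workloads taken to be independent. For uniform placement they are an integrated form of the equation in \cite{HYB}, with exponential service times and $q=1$. The right side of \eqref{eq:cavity} is $\Lambda$-Lipschitz in $w$, where $\Lambda=\max_i\sum_{e:\,i\in S_e}\lambda_e$.

\subsubsection*{The three-rack system}
Given $\rho\in(0,1)$ and $q\in(0.9,1)$, fix $\sigma$ with $1/\sigma$ an integer and
\[
\sigma\le\min\{10^{-4},\ \rho/301,\ (1-q)/4\}.
\]
Let $k$ be a large multiple of $1/\sigma$, and put
\begin{gather*}
s=\sigma k,\quad m=\lceil\log k\rceil,\quad h=300\sigma,\quad \delta=\sigma^2/8,\\
a=2\delta,\qquad b=1-\delta .
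\end{gather*}
There are two \emph{home} racks $A$ and $B$ and a \emph{shared} rack $C$, with $|A|=|C|=n$ and $|B|=kn/\sigma$. Table~\ref{tab} lists the four types of files. As in \cite{HYB}, each type has one file on every admissible set of nodes, and these files are equally popular. A request thus samples its nodes uniformly within each rack.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Type & Code & in $A$ & in $B$ & in $C$ & Total rate\\ \hline
hot-$A$ & $(m+1,1)$ & $1$ & $0$ & $m$ & $hn$\\
hot-$B$ & $(m+1,1)$ & $0$ & $1$ & $m$ & $hn$\\
cold-$A$ & $(k+2s,k)$ & $k+s$ & $0$ & $s$ & $an/\sigma$\\
cold-$B$ & $(k+1,k)$ & $0$ & $k$ & $1$ & $bkn$\\ \hline
\end{tabular}
\caption{Codes, fragments per rack and request rates}\label{tab}
\end{table}

A node of $A$ is offered hot load $h$ and cold load $a(1+\sigma)/\sigma\le0.26\sigma$. A node of $B$ is offered hot load $h\sigma/k$ and cold load $b\sigma$. Every file can be read from its home rack alone, so the load is at most $301\sigma\le\rho$. A node of $C$ is offered cold-$A$ load $a$ and cold-$B$ load $b$.

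The construction rests on $b<1<a+b$. If few nodes of $A$ are busy, cold-$A$ requests do not need the busy nodes of $C$. Rack $C$ then has idle nodes, which attract nearly all hot requests, and $A$ stays lightly used. Rack $C$ can carry this hot load, although it is much larger than $\delta$, because a node serving a hot file sheds its cold-$B$ traffic to $B$. If instead enough nodes of $A$ are occupied, cold-$A$ requests spill into $C$ and remove its idle time. Hot requests are then served at home and keep $A$ occupied.

\subsubsection*{Conventions and tools}
We fix $\sigma$, then take $k$ large, and then take $n$ large. The symbol $o(1)$ refers to $k\to\infty$ with $n$ large enough in terms of $k$. Sampling with and without replacement differ by $O(1/n)$, which we absorb into our estimates.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. The constant $c>0$ may change from line to line and may depend on $\sigma$, $q$ and $k$, but never on time. The intersection of $e^{c'n}$ such events holds w.o.p.\ if $c'$ is small.

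Let $\bar F^t_A(w)$ be the fraction of nodes of $A$ with workload above $w$ at time $t$, and similarly for $B$ and $C$. Let $I(t)=1-\bar F^t_C(0)$. Apart from failures, these tail fractions grow only at arrivals, by $O(1/n)$ per arrival. On a fine enough time grid they therefore grow by at most a given $\epsilon$ per step, w.o.p. We call this the \emph{grid argument}.

We use two concentration bounds. First, a compensated jump process with jumps $O(1/n)$ and jump rate $O(n)$ stays within $\epsilon$ of its start during a unit of time, w.o.p. Second, let $\xi_1,\dots,\xi_r\in[0,1]$ be functions of independent random objects, each of which affects at most $d$ of them. Then \cite{Finner,Gavinsky}
\begin{equation}\label{eq:read}
\PP\Big(\Big|\sum_{j}(\xi_j-\E\xi_j)\Big|\ge\epsilon r\Big)\le2e^{-2\epsilon^2r/d}.
\end{equation}
Our objects will be entire marked Poisson processes, each reaching at most $k+2s$ nodes. This makes \eqref{eq:read} uniform in time.

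\begin{lemma}\label{lem:mg1}
Consider an M/G/1 queue with cold load at most $1/8$ and hot load $\eta/k$, where $\eta\le1$. Let $W$ be its workload in steady state, or at any time after an empty start. For each fixed $w>0$, both $k\,\PP(W>w)$ and $k\,\E[(W-w)^+]$ are at most $2\eta+o(1)$.
\end{lemma}
\begin{proof}
The stationary workload dominates the transient one. By the Pollaczek--Khinchine formula it is a sum of $G$ independent hot or cold service times, with $\PP(G\ge j)\le4^{-j}$. The expected number of hot terms is at most $2\eta/k$, and each has mean one. The sum $Y$ of the cold terms satisfies $\E[e^{kY/2}]\le\E[2^G]\le2$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsubsection*{Workload distribution}
We first show that the system has a fast state and a slow state, and that each lasts for an exponentially long time.

\begin{proposition}\label{prop:fast}
There is $\iota>0$, depending only on $\sigma$, such that the following holds for large $k$. If the three-rack system starts empty and no node fails, then w.o.p.
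\[
\bar F^t_A(0)\le\sigma/2\quad\text{and}\quad I(t)\ge\iota\qquad\text{for all }t\le e^{cn}.
\]
\end{proposition}
\begin{proof}
\emph{Step 0: constants.} Take two independent Poisson streams on $v\ge0$, of rates $(1-\delta/2)k$ and $k$, whose points have exponential sizes of mean $1/k$. Let $J(v)$ be the total size of the first stream in $[0,v]$. Let $X(v)$ be the largest size of the second stream there, or $0$ if it has no point. Consider the event
\begin{equation}\label{eq:E2}
J(v)+X(v)\le(1-\delta/4)v\quad\text{for all }v\ge0.
\end{equation}
By scaling, its probability does not depend on $k$. This probability is positive. Indeed, by the law of large numbers, the excess of the left side over the right side stays below some $L$ with positive probability, and it suffices to precede this by an interval of length $2L$ without points. Denote the probability by $4\iota$ and put $\ell=\delta\iota/8$.

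Let $T$ be the first time at which one of
\begin{equation}\label{eq:inv}
\bar F^t_A(0)\le\sigma/2,\quad k\bar F^t_B(\ell)\le1/10,\quad I(t)\ge\iota
\end{equation}
fails. By the grid argument it suffices to show, for each fixed $t$, that w.o.p.\ either $T\le t$ or
\begin{equation}\label{eq:better}
\bar F^t_A(0)\le\sigma/3,\quad k\bar F^t_B(\ell)\le1/20,\quad I(t)\ge2\iota.
\end{equation}
We argue on the event $T>t$, and regard the system as empty at negative times.

\emph{Step 1: the home racks.} A hot request that finds $j$ idle nodes in $C$ is served at home with probability at most $1/(1+j)$. Under \eqref{eq:inv}, it is therefore served at home with probability at most $2/(m\iota)=o(1)$, whichever home node it has sampled. Attach a uniform mark to each hot request, and generate the system so that the request is served at home exactly when its mark is below the current value of this probability. Call the request \emph{flagged} if its mark is below $2/(m\iota)$.

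Up to time $T$, a home node is dominated by the M/G/1 queue that receives all cold fragments and all flagged hot requests offered to it. In $A$, this queue is busy with probability at most $0.26\sigma+o(1)$. In $B$, it exceeds $\ell$ with probability $o(1/k)$, by Lemma~\ref{lem:mg1}. Now \eqref{eq:read} gives the first two bounds in \eqref{eq:better}.

\emph{Step 2: the input to $C$.} Under \eqref{eq:inv} we have three bounds.
\begin{itemize}
\item A node of $C$ with workload above $\ell$ accepts a cold-$B$ request only if one of the sampled nodes of $B$ is above $\ell$. This has probability at most $1/10$.
\item A busy node of $C$ accepts a cold-$A$ request only if more than $s$ of the sampled nodes of $A$ are busy. Their mean number is at most $0.51s$, so this has probability $o(1)$.
\item A busy node of $C$ accepts hot requests at rate at most $2hm(1-\iota)^{m-1}=o(1)$, since the other $m-1$ sampled nodes of $C$ must be busy too.
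\end{itemize}
For the rest of the proof we generate the same process in a different way, from independent marked Poisson processes. Each node of $C$ has one for its cold-$B$ requests, and one of rate $2hm$ that is thinned to give the hot requests it accepts. Each $s$-subset of $C$ has one for its cold-$A$ requests. Every point carries its service times and a uniform mark, which decides the corresponding event above as in Step~1. All remaining choices use further independent randomness. A point is flagged if its mark is below the corresponding bound.

Before $T$, a node above $\ell$ accepts only flagged points. A busy node accepts only flagged points and cold-$B$ points.

\emph{Step 3: most nodes of $C$ are below $2\ell$.} For a given node, let $J'(v)$ be the total size of its flagged points in $[t-v,t]$. Let $X'(v)$ be the largest size of its cold points there. With probability $1-o(1)$,
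\begin{equation}\label{eq:E1}
J'(v)+X'(v)\le\ell+v/2\quad\text{for all }v\ge0.
\end{equation}
To see this, note that the flagged cold points have load at most $1/8$. By scaling, the largest excess of their total size over $v/4$ is $O(1/k)$ in probability, and so is the largest excess of $X'(v)$ over $v/8$. The flagged hot points have load $o(1)$, so with probability $1-o(1)$ their total size never exceeds $v/8$.

Suppose that \eqref{eq:E1} holds and $W_i(t)>2\ell$. Let $t-v$ be the last time at which a job lifted $W_i$ from at most $\ell$ to above $\ell$, and let $x$ be its size. Then
\[
2\ell<W_i(t)\le\ell+x+J'(v)-v .
\]
By \eqref{eq:E1}, this job is hot and $x>v/2$. In the whole system, the number of hot requests whose size exceeds half their age at time $t$ is Poisson with mean at most $4hn\le0.12n$. Apply \eqref{eq:read} to the events \eqref{eq:E1}. It follows that w.o.p.\ at least $0.8n$ nodes of $C$ have workload at most $2\ell$ at time $t$.

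\emph{Step 4: many nodes of $C$ are idle.} Apply Step~3 at time $t-\iota$ and condition on the past up to that time. For each node with $W_i(t-\iota)\le2\ell$, read its points backwards from $t$. Take the cold-$B$ points and the flagged cold-$A$ points as the first stream of Step~0, and the other cold-$A$ points as the second. Their rates are at most those of Step~0. The inequality in \eqref{eq:E2} thus holds for all $v\le\iota$ with probability at least $4\iota$. By \eqref{eq:read}, w.o.p.\ it holds for at least $3\iota n$ of these nodes. W.o.p.\ at most $\iota n$ hot requests arrive in $[t-\iota,t]$, so at least $2\iota n$ of the nodes accept none.

Each such node is idle at time $t$. Otherwise, let its current busy period have age $v$. If $v<\iota$, then $W_i(t)\le J(v)+X(v)-v\le0$. If $v\ge\iota$, then $W_i(t)\le2\ell+J(\iota)-\iota\le0$. Both are contradictions, and \eqref{eq:better} follows.
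\end{proof}

An \emph{outage} at time $t_0$ means that each node independently fails, with probability $1-q$, for two time units.

\begin{proposition}\label{prop:slow}
Let $k$ be large. If the three-rack system starts empty and has one outage at a time $t_0\ge1$, then w.o.p.
\[
\bar F^t_A(1)\ge10\sigma\quad\text{and}\quad k\bar F^t_B(1)\ge10\sigma^2
\]
for all $t\in[t_0+1,\,t_0+e^{cn}]$.
\end{proposition}
\begin{proof}
Put $w_k=(\log k)/(4k)$ and $\kappa=\delta k/2$. We begin with two facts that hold w.o.p.\ throughout $[t_0,t_0+e^{cn}]$.

(i) \emph{At least a fraction $0.8$ of each home rack is idle.} At most a fraction $0.1$ of the rack fails. Every other node is dominated by the queue that accepts everything offered to it, whose load is below $0.04$. The claim follows from \eqref{eq:read} and the grid argument.

(ii) \emph{$\bar F^t_B(w_k)\ge k^{-3/4}$.} Divide time into intervals of length $w_k$. In one interval, a node of $B$ is offered a cold fragment longer than $3w_k$ with probability $p\sim(b\sigma/4)k^{-3/4}\log k$. By \eqref{eq:read}, at least $3p|B|/4$ nodes get such an offer. At most $n\log k=o(p|B|)$ cold-$B$ requests arrive in the interval, and each is refused by at most one node of $B$. So at least $p|B|/2$ nodes accept such a fragment. They stay above $w_k$ throughout the next interval.

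Now suppose that $\bar F^v_A(1)\ge3\sigma$ for all $v\in[t,t+1)$. During this interval, consider a node of $C$ with workload at most $w_k$. By (ii), a cold-$B$ request samples a more loaded node of $B$ with probability $1-o(1)$, and our node then accepts it. A cold-$A$ request samples at least $2s$ nodes of $A$ with workload above $1$, with probability $1-o(1)$. In that case at most $k$ of its nodes have workload at most $1$, and our node accepts it. The node therefore accepts cold fragments at rate at least
\begin{equation}\label{eq:super}
(a+b-o(1))k\ \ge\ k+\kappa .
\end{equation}

Let $Z=n^{-1}\sum_{i\in C}e^{-\kappa W_i}$. An accepted cold fragment lowers $e^{-\kappa W_i}$ by the fraction $\kappa/(k+\kappa)$ on average, and hot requests can only lower it further. The drift of $Z$ is thus at most
\[
\kappa(Z-I)-\frac{\kappa}{n}\sum_{i\in C:\,W_i\le w_k}e^{-\kappa W_i}
\ \le\ \kappa\,(k^{-\delta/8}-I).
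\]
Since $0\le Z\le1$, martingale concentration gives, w.o.p.,
\[
\int_t^{t+1}I(v)\,dv\ \le\ k^{-\delta/8}+2/\kappa\ =\ o(1/m).
\]

A hot request starts at once at its home node if that node is idle and its $m$ nodes in $C$ are busy. By (i), this has probability at least $0.8(1-mI)$. Independently, its size exceeds $3$ with probability $e^{-3}$, and $0.8e^{-3}>1/30$. So w.o.p.\ at least $hn/30=10\sigma n$ such jobs start in each home rack during $[t,t+1)$. They occupy distinct nodes, whose workloads exceed $1$ throughout $[t+1,t+2)$.

This gives both claimed bounds on $[t+1,t+2)$, and it renews our hypothesis there. For $t=t_0$ the hypothesis holds w.o.p., because the failed nodes have workload above $1$ on $[t_0,t_0+1)$ and $1-q\ge4\sigma$. Induction and a union bound complete the proof.
\end{proof}

\subsubsection*{Download time distribution}
We now compare the download times in the two states.

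\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$, $q\in(0.9,1)$ and $K>1$, and let $k$ be large enough. There is $c>0$ such that, for all large $n$, the three-rack system has load at most $\rho$ and satisfies the following when started empty.
\begin{itemize}
\item[(a)] Without failures, $\E[R_c(t)]\le\sigma^4/K$ for all $t\le e^{cN}$.
\item[(b)] After one outage at any time $t_0\ge1$,
\[
\E[R_c(t)]\ \ge\ \PP(V_c(t)>1)\ \ge\ \sigma^4
\]
for all $t\in[t_0+1,\,t_0+e^{cN}]$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $N=(2+k/\sigma)n$, and that only a fraction $O(1/k)$ of the cold requests are of type cold-$A$.

(a) We show that $\E[R_c(t)]=o(1)$. The longest of $k$ fragment service times has mean $O(k^{-1}\log k)$. A cold file has at least $k$ home nodes, so $V_c(t)$ is at most their largest workload. Each home workload is dominated by an M/G/1 workload with bounded second moment. Hence the waiting time has second moment $O(k)$ for both cold types.

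It follows that cold-$A$ requests contribute $O(k^{-1/2})$ to the mean. By the Cauchy--Schwarz inequality, the event $T\le t$ from Proposition~\ref{prop:fast} contributes an amount that vanishes as $n\to\infty$. On the event $T>t$, we use the dominating queues of Step~1, for which $\eta=o(1)$ in Lemma~\ref{lem:mg1}. The largest of $k$ of them has mean at most $w+k\,\E[(W-w)^+]=w+o(1)$, for every fixed $w>0$.

(b) A cold-$B$ request waits longer than $1$ if two of its $k$ nodes in $B$ have workload above $1$. By Proposition~\ref{prop:slow}, the probability of this is at least $\PP(\mathrm{Poisson}(10\sigma^2)\ge2)-o(1)\ge40\sigma^4$.
\end{proof}

\begin{remark}
Each finite system is ergodic and eventually forgets the outage. Propositions~\ref{prop:fast} and~\ref{prop:slow} show that this takes exponentially long, although the system would remain stable if all request rates were multiplied by any factor below $1/\rho$.
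\end{remark}

\subsubsection*{Failure of the cavity method}
We now let the two cold request rates depend on a parameter $u\in[0,2]$:
\[
a=2\delta\min\{u,1\},\qquad b=1-\delta+2\delta(u-1)^+ .
\]
The system above is the case $u=1$, and the load is at most $\rho$ for every $u$. We consider solutions $(\bar F_A,\bar F_B,\bar F_C)$ of the cavity equations that have one distribution per rack. For these, the equations do not depend on $n$. Write $y=\bar F_A(0)$ and $I=1-\bar F_C(0)$.

\begin{lemma}\label{lem:gap}
For large $k$, every such solution has the following properties.
\begin{itemize}
\item[(a)] If $u\le1$, and $y\le\sigma/2$ or $u=0$, then $y\le\sigma/3$ and $\E[R_c]\le\sigma^4/K$.
\item[(b)] If $u\ge1$, and $y\ge9\sigma$ or $u=2$, then $y\ge10\sigma$ and $\E[R_c]\ge\sigma^4$.
\end{itemize}
\end{lemma}
\begin{proof}
Bound the acceptance probabilities of a home node by constants in \eqref{eq:cavity}, and iterate the resulting inequality. This shows that its workload is dominated by the corresponding Pollaczek--Khinchine sum. So Lemma~\ref{lem:mg1} applies to $B$, and home nodes are idle with probability at least $0.9$.

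(a) Take $\ell=\delta/8$. A node of $C$ accepts hot load at most $2h$. It accepts a cold-$B$ request only if some sampled node of $B$ is at least as loaded. Thus \eqref{eq:cavity} gives
\[
\bar F_C(2\ell)\le2h+a+k\bar F_B(\ell)+e^{-k\ell}\le1/2 .
\]
Let $p=\bar F_C(0)-\bar F_C(2\ell)$, so that $p+I\ge1/2$. The cold-$A$ load accepted by a busy node is $o(1)$, either because $a=0$ or as in Step~2. Subtracting \eqref{eq:cavity} at $2\ell$ from \eqref{eq:cavity} at $0$ gives
\[
p\le4h\ell+(1-\delta)(p+I)+aI+o(1).
\]
Hence $\delta/2\le3I+\ell+o(1)$, and $I\ge\delta/10$. A home node therefore accepts a hot request with probability at most $10/(m\delta)=o(1)$, whatever its workload. So $y\le0.26\sigma+o(1)$, and $\E[R_c]=o(1)$ as in Theorem~\ref{thm:main}(a).

(b) By symmetry, a node of $B$ accepts a cold-$B$ request with probability at least $1-1/k$. So \eqref{eq:cavity} gives $\bar F_B(w_k)\ge\sigma k^{-1/4}/2$. If $y\ge9\sigma$, a node of $A$ accepts hot load at least $8.7\sigma$, and so $\bar F_A(1)\ge8.7\sigma/e>3\sigma$. As in \eqref{eq:super}, a node of $C$ with workload at most $w_k$ then accepts cold fragments at rate at least $k+\kappa$. If $u=2$, the cold-$B$ requests alone give this rate.

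Integrate $e^{-\kappa w}$ against the measures on $(0,\infty)$ whose tails are the two sides of \eqref{eq:cavity}. We obtain
\[
\E[e^{-\kappa W_C};\,W_C>0]\ \ge\ \E[e^{-\kappa W_C};\,W_C\le w_k].
\]
Thus $I\le e^{-\kappa w_k}=k^{-\delta/8}$ and $(1-I)^m=1-o(1)$. Home nodes therefore accept at least half of the hot load offered to them. This gives $y\ge h/2\ge10\sigma$ and $k\bar F_B(1)\ge h\sigma/(2e)\ge10\sigma^2$. We conclude as in Theorem~\ref{thm:main}(b).
\end{proof}

\begin{theorem}\label{thm:cavity}
Let $\rho$, $q$ and $K$ be as in Theorem~\ref{thm:main}, and let $k$ be large enough.
\begin{itemize}
\item[(a)] For $u=1$, the cavity equations have a solution with $\E[R_c]\le\sigma^4/K$ and a solution with $\E[R_c]\ge\sigma^4$.
\item[(b)] There are $n_j\to\infty$, a convergent sequence $u_j\in[0,2]$ and a file type, such that the stationary workloads of the nodes storing a file of this type converge in distribution to a limit whose coordinates are not independent.
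\end{itemize}
\end{theorem}
\begin{proof}
Both parts use the following continuity property. Suppose that laws of the workloads on $S_e$, with $\Lambda$-Lipschitz marginal tails on $[0,\infty)$, converge weakly to a product law. The Lipschitz bound keeps mass from accumulating at $0$ from above. The limit almost surely has no ties at positive levels. So the probabilities in \eqref{eq:cavity} converge. Here $\Lambda$ can be chosen independently of $n$ and $u$.

(a) Let $\mathcal K$ be the set of triples of nonincreasing $\Lambda$-Lipschitz functions from $[0,\infty)$ to $[0,1]$ with
\[
\bar F_A(w),\ \bar F_B(w)\le e^{-w/2},\qquad \bar F_C(w)\le4k\,e^{-w/2}.
\]
It is convex, and compact in the uniform norm. Let $\Psi_u(\bar F)$ be the right side of the cavity equations, truncated at $1$.

We check that $\Psi_u$ maps $\mathcal K$ into itself. Adding an independent service time at most doubles the constant in these tail bounds, since $\E[e^{X_e/2}]\le2$. This settles the home racks, whose offered loads are below $1/2$. In $C$, a hot request uses the least loaded of its $m$ nodes. A cold-$B$ request uses a node that is no more loaded than the largest of $k$ nodes of $B$. The $C$ component is therefore at most $(8k(2h+a)+2kb)e^{-w/2}\le4ke^{-w/2}$.

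The map $(u,\bar F)\mapsto\Psi_u(\bar F)$ is continuous. By Schauder's theorem, $\bar F\mapsto\Psi_{u(y)}(\bar F)$ has a fixed point in $\mathcal K$ for any continuous function $u(y)\in[0,2]$. At a fixed point the truncation is inactive. Otherwise $\bar F_C=1$ on a maximal interval $[0,w^*]$, and the right side of \eqref{eq:cavity} is constant and larger than $1$ on it. By continuity the interval would extend beyond $w^*$.

First let $u(y)$ be $1$ for $y\le\sigma/3$, be $0$ for $y\ge\sigma/2$, and be linear in between. Lemma~\ref{lem:gap}(a) applies to the fixed point, so $y\le\sigma/3$ and $u=1$. Next let $u(y)$ be $2$ for $y\le9\sigma$, be $1$ for $y\ge10\sigma$, and be linear in between. Now Lemma~\ref{lem:gap}(b) applies, so $y\ge10\sigma$ and again $u=1$. These are the two solutions.

(b) Let $y_n(u)$ be the stationary probability that a node of $A$ is busy. For fixed $n$ it is continuous in $u$. Indeed, by \eqref{eq:drift}, the time to reach the empty state from stationarity is tight, uniformly in $u$. So the time averages of the busy probability after an empty start converge to $y_n(u)$ uniformly in $u$, and each of them is continuous.

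By \eqref{eq:drift} and symmetry within racks, the stationary workloads are tight, uniformly in $n$ and $u$. Suppose that (b) is false. Then all their subsequential limits on the nodes of a file are product laws. We can therefore pass to the limit in the exact identity \eqref{eq:cavity}. Whenever $n_j\to\infty$ and $u_j\to u$, each limit point of $y_{n_j}(u_j)$ is the value $y$ of a cavity solution with parameter $u$.

By Lemma~\ref{lem:gap}, $y_n(0)<\sigma/2$ and $y_n(2)>9\sigma$ for large $n$. If $y_n(1)\ge\sigma/2$, there is $u_n\le1$ with $y_n(u_n)=\sigma/2$. Otherwise there is $u_n\ge1$ with $y_n(u_n)=9\sigma$. Along a subsequence we obtain a cavity solution with $u\le1$ and $y=\sigma/2$, or one with $u\ge1$ and $y=9\sigma$. Both contradict Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}
For uniform placement, \cite[Corollary 2]{Shneer} gives asymptotic independence for every finite mixture of LL$(d,k)$ classes with load below one. It allows class dependent service times and convergent sequences of rates. The failure in Theorem~\ref{thm:cavity}(b) is therefore due to the placement.
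\end{remark}

\subsubsection*{Equal fragment sizes}
Finally, we show that within the following class of service times, which includes the exponential ones, placement alone cannot produce this behavior.

\begin{theorem}\label{thm:equal}
Consider any placement and any MDS codes, with $\Lambda\le M$. Suppose that all fragment service times are independent. Suppose also that at node $i$ they have a nonincreasing hazard rate $r_i$, with values in $[1/M,M]$, that does not depend on the file. In any state, let each node $i$ of a set $D$ fail for a time $\tau_i$. The systems with and without these failures can be coupled, with the same requests, so that for every $L>0$ their waiting times satisfy
\[
\E\sum\big|\min\{V',L\}-\min\{V,L\}\big|\ \le\ \Gamma\sum_{i\in D}(1+\tau_i).
\]
The sum on the left is over all later requests, and $\Gamma$ depends only on $M$ and $L$.
\end{theorem}
\begin{proof}
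We combine Brown's coupling of renewal processes \cite{Brown} with work conservation, in the spirit of \cite{Bramson,Shneer,Rutten}. Let the failures occur at time $0$ and change the workloads from $w$ to $w'$. Put $S=\sum_{i\in D}(1+\tau_i)$. The two systems need not be ordered, so we compare each with a third system $Y$. It starts from $w$ and follows the same policy. The only difference is that a new service in progress at time $w_i'$ at a node $i\in D$ is cut short at that time.

\emph{Coupling.} Give node $i$ a unit rate Poisson process of points $(v,\xi)$ in $[0,\infty)\times[0,M]$. A service that starts at time $p$ ends at the first $v>p$ with a point satisfying $\xi\le r_i(v-p)$. Call this time $f_i(p)$. Successive services use fresh parts of these processes, so they are independent and have the required law. Since $r_i$ is nonincreasing,
\begin{equation}\label{eq:nest}
p\le p'<f_i(p)\quad\text{implies}\quad f_i(p')\le f_i(p).
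\end{equation}
System $Y$ uses $g_i(p)=\min\{f_i(p),w_i'\}$ if $i\in D$ and $p<w_i'$, and $g_i(p)=f_i(p)$ otherwise. All three systems use the same requests and the same random orders to break ties.

Let $W$ be either of the two original systems. At time $t$ put $T_i=t+W_i$ and $U_i=t+Y_i$. We claim that
\begin{equation}\label{eq:order}
U_i\le T_i,\quad\text{and}\quad g_i(p)\le T_i\ \text{ for all }p\in[U_i,T_i).
\end{equation}
This holds at time $0$ and is preserved between arrivals. At an arrival, update $W$ first. If $i$ accepts in $W$, then $T_i$ becomes $f_i(T_i)$, and \eqref{eq:order} persists by \eqref{eq:nest}.

If $i$ accepts in $Y$, then $U_i$ is strictly below the updated $T_i$. This is clear if $i$ also accepts in $W$. If it does not and $U_i=T_i$, then every node ahead of $i$ in $W$ is ahead of $i$ in $Y$, so $i$ cannot accept in $Y$. Thus the new value $g_i(U_i)$ is at most $T_i$, which proves \eqref{eq:order}.

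\emph{Two balance equations.} Put $\theta=M+1$. By \eqref{eq:order}, the quantities
\begin{align*}
P_i(t)&=\PP(Y_i(t)=0)-\PP(W_i(t)=0),\\
\Delta_i(t)&=\E[e^{-\theta Y_i(t)}-e^{-\theta W_i(t)}]
\end{align*}
are nonnegative. Let $X_i$ be a service time at node $i$ and $\mu_i=1/\E[X_i]$. A request for $e$ adds $k_e$ to $\sum_i\mu_iW_i$ on average, wherever it is served. The same holds in $Y$, except for at most one cut per node of $D$, which removes mean work at most $M$. Subtracting the two balances gives
\begin{equation}\label{eq:cons}
\sum_i\mu_i\E[W_i(t)-Y_i(t)]+\int_0^t\sum_i\mu_iP_i=O(S),
\end{equation}
uniformly in $t$, with a constant that depends only on $M$.

Next let $\beta_i=1-\E[e^{-\theta X_i}]$, so that $\theta\le\theta/\beta_i\le\theta+M$. Let $\Phi(W)=\sum_ie^{-\theta W_i}/\beta_i$. On average, a request for $e$ lowers $\Phi$ by the sum of the $k_e$ largest values of $e^{-\theta W_i}$ on $S_e$. The means of this sum in $Y$ and in $W$ differ by at most $\sum_{i\in S_e}\Delta_i$. Cuts only increase $\Phi(Y)$, and $\Phi(Y(0))\ge\Phi(W(0))$. Hence
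\begin{multline*}
\E[\Phi(Y(t))-\Phi(W(t))]\\
\ge\int_0^t\sum_i\Big(\frac{\theta}{\beta_i}(\Delta_i-P_i)-M\Delta_i\Big).
\end{multline*}
The left side and the integral of $\sum_iP_i$ are both $O(S)$ by \eqref{eq:cons}. Since $\theta/\beta_i-M\ge1$, we get $\int_0^\infty\sum_i\Delta_i=O(S)$.

A waiting time is an order statistic of the workloads on $S_e$. So for a request at time $t$, the values of $e^{-\theta V}$ in $Y$ and in $W$ differ by at most $\sum_{i\in S_e}\Delta_i(t)$ on average. Summed over all requests, this is at most $M\int_0^\infty\sum_i\Delta_i=O(S)$. Finally, $\min\{V,L\}$ is a Lipschitz function of $e^{-\theta V}$. The triangle inequality through $Y$ completes the proof.
\end{proof}

\begin{remark}
For an outage as in Theorem~\ref{thm:main}, this bound is $O(N)$. In the three-rack system with independent fragment times, $t_0=1$ and $L=1$, the same sum is exponentially large under every coupling. The only hypothesis of Theorem~\ref{thm:equal} that this system violates is that hot and cold fragments have the same service time distribution.
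\end{remark}

\section{Conclusion}\label{sec:concl}
When replicated and erasure coded files share nodes, the download time need not be determined by the current traffic and the current set of available nodes. It can also depend, by an arbitrarily large factor and for an exponentially long time, on a past outage. For a placement with several racks, one numerical solution of the cavity equations may therefore describe only one of several states. Under the assumptions of Theorem~\ref{thm:equal}, a common fragment size removes this dependence on the past.

Our construction proves existence. It needs very long codes, and it keeps one small rack nearly saturated although the load of the system is low. We do not know whether the same effect occurs with the short codes used in practice, or when every node is sampled at the same rate by each file type. It also remains open whether Theorem~\ref{thm:equal} extends to the shifted service times of \cite{HYB}, whose hazard rates are not nonincreasing.

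\begin{thebibliography}{20}
\bibitem{Shah} N.~B. Shah, K.~Lee, and K.~Ramchandran, ``The MDS queue: Analysing the latency performance of erasure codes,'' arXiv:1211.5405, 2012.
\bibitem{Joshi} G.~Joshi, Y.~Liu, and E.~Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' arXiv:1305.3945, 2013.
\bibitem{Aggarwal} V.~Aggarwal and T.~Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.
\bibitem{HYB} T.~Hellemans, A.~Yardi, and T.~Bodas, ``Download time analysis for distributed storage systems with node failures,'' arXiv:2105.02926, 2021.
\bibitem{Bramson} M.~Bramson, Y.~Lu, and B.~Prabhakar, ``Asymptotic independence of queues under randomized load balancing,'' \emph{Queueing Systems}, vol.~71, pp.~247--292, 2012.
\bibitem{HBV} T.~Hellemans, T.~Bodas, and B.~Van~Houdt, ``Performance analysis of workload dependent load balancing policies,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~3, no.~2, 2019.
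\bibitem{Shneer} S.~Shneer and A.~L. Stolyar, ``Large-scale parallel server system with multi-component jobs,'' arXiv:2006.11256, 2020.
\bibitem{Rutten} D.~Rutten and D.~Mukherjee, ``Mean-field analysis for load balancing on spatial graphs,'' arXiv:2301.03493, 2023.
\bibitem{ZMW} Z.~Zhao, D.~Mukherjee, and R.~Wu, ``Exploiting data locality to improve performance of heterogeneous server clusters,'' arXiv:2211.16416, 2022.
\bibitem{ZM} Z.~Zhao and D.~Mukherjee, ``Optimal rate-matrix pruning for large-scale heterogeneous systems,'' arXiv:2306.00274, 2023.
\bibitem{Gibbens} R.~J. Gibbens, P.~J. Hunt, and F.~P. Kelly, ``Bistability in communication networks,'' in \emph{Disorder in Physical Systems}. Oxford University Press, 1990.
\bibitem{Martirosyan} D.~Martirosyan and P.~Robert, ``The equilibrium states of large networks of Erlang queues,'' arXiv:1811.04763, 2018.
\bibitem{Antunes} N.~Antunes, C.~Fricker, P.~Robert, and D.~Tibi, ``Stochastic networks with multiple stable points,'' \emph{Ann. Probab.}, vol.~36, pp.~255--278, 2008.
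\bibitem{Cardinaels} E.~Cardinaels, S.~C. Borst, and J.~S.~H. van Leeuwaarden, ``Job allocation in large-scale service systems with affinity relations,'' arXiv:1812.10703, 2018.
\bibitem{Stolyar} A.~L. Stolyar and E.~Yudovina, ``Systems with large flexible server pools: Instability of `natural' load balancing,'' \emph{Ann. Appl. Probab.}, vol.~23, no.~5, 2013.
\bibitem{Bronson} N.~Bronson, A.~Aghayev, A.~Charapko, and T.~Zhu, ``Metastable failures in distributed systems,'' in \emph{Proc. HotOS}, 2021, pp.~221--227.
\bibitem{Foss} S.~Foss and N.~Chernova, ``On the stability of a partially accessible multi-station queue with state-dependent routing,'' \emph{Queueing Systems}, vol.~29, pp.~55--73, 1998.
\bibitem{Finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.
\bibitem{Gavinsky} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Structures \& Algorithms}, vol.~47, pp.~99--108, 2015.
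\bibitem{Brown} M.~Brown, ``Bounds, inequalities, and monotonicity properties for some specialized renewal processes,'' \emph{Ann. Probab.}, vol.~8, pp.~227--240, 1980.
\end{thebibliography}

\end{document}
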